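# Exact Gridless Harmonic Retrieval of Separated Sources by Second-Order Cone Programs of Near-Optimal Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cost of gridless harmonic retrieval is governed by its positive semidefinite (PSD) blocks. For an $N\times N$ array, decoupling lowers their order from $O(N^2)$ to $O(N)$. This paper shows that, for separated sources, the order can be lowered to two without losing exactness. In any fixed dimension $d$, we construct a second-order cone program that returns the off-grid frequencies exactly whenever atomic norm minimization has a dual certificate with a prescribed quadratic margin and the measured atoms are linearly independent. For $K$ sources and $n$ covariance lags, a randomized version uses $O(n(K\log^2(K/\delta)+\log^d n))$ cones and succeeds for each fixed source set with probability at least $1-\delta$. For uncorrelated sources separated by a sufficiently large constant number of Rayleigh lengths, $O(\sqrt K\log(2K)\log(n/\delta))$ random sensors then suffice with high probability, and recovery of all lags is stable. Conversely, suppose that a semidefinite relaxation of the moment cone stably recovers all lags from $m$ measurements, for a set of $K$-source configurations of positive measure. Then the cubes of its block orders sum to at least $\frac{27}{4}K(n-m-1)$. For $m\le n/2$, the proposed program is therefore optimal in this sense up to logarithmic factors.**

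***Index Terms*—Super-resolution, harmonic retrieval, atomic norm, decoupling, second-order cone programming, sparse arrays.**

## I. Introduction

Multidimensional harmonic retrieval underlies direction finding, radar imaging and channel estimation. Atomic norm minimization (ANM) solves it without a frequency grid, and recovers separated sources exactly from few measurements [2]–[4]. To be computed, however, ANM has to be replaced by a finite convex program. The usual choice is a semidefinite program (SDP) with a multilevel Toeplitz, Hankel or moment matrix [4]–[7], whose order grows at least in proportion to the number of array elements.

Decoupled ANM (D-ANM) [8] replaces this matrix by two one-level Toeplitz matrices. Zhang, Wang, Tian, Leus and Zhang [1] carried the idea over to multiple measurement vectors (MMV) by a redundancy-reduction (RR) transformation of the covariance. Their aim was two-dimensional (2D) super-resolution from compressed covariances at the cost of a one-dimensional problem. That work leaves a basic question: how far can a gridless program be decoupled before it loses the guarantees of ANM?

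The available evidence suggests that large blocks are unavoidable. Linear and second-order cone programs (SOCPs) built on local interpolation [9] have a discretization error. Moreover, the exact moment cone has no description by blocks of bounded order as the aperture grows [10]–[12]. This obstruction involves arbitrarily close sources, though, whereas the recovery guarantees of [2]–[4] concern separated ones.

The goal of this paper is to determine the size of the smallest relaxation that is exact for separated sources. The contributions are as follows.

- We construct a fully decoupled ANM (FD-ANM) whose PSD blocks are all $2\times2$. Every dual certificate of ANM with a prescribed quadratic margin remains valid for it (Theorem 1). The frequencies are read from its variables, with no Vandermonde decomposition or pairing.
- For each fixed set of $K$ separated sources, $Kn\,\mathrm{polylog}(n/\delta)$ blocks suffice with probability at least $1-\delta$. On an $N\times N$ array, a deterministic program with $O(N^3)$ blocks covers all source sets that are separated along the first axis (Proposition 1).
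- For uncorrelated sources with sufficient separation, we prove exact and stable recovery from the covariance of $\sqrt K\,\mathrm{polylog}(n/\delta)$ random sensors (Theorem 2).
- We prove a lower bound of order $Kn$ on the sum of the cubed block orders. It holds for every semidefinite relaxation that stably recovers all lags from at most $n/2$ measurements, on a set of $K$-source configurations of positive measure (Theorem 3).

Section II gives the signal model and reviews earlier work. Section III develops FD-ANM and its guarantees. Section IV discusses optimality and complexity, and Section V concludes. The longer proofs are in the appendices.

*Notations:* $\mathbb T=\mathbb R/\mathbb Z$, $|\cdot|_{\mathbb T}$ is the wrap-around distance to zero, and $\chi(t)=e^{j2\pi t}$. For a function, $\|\cdot\|_\infty$ is the supremum norm. For a matrix, $\|\cdot\|$ is the spectral norm. Multi-indices are denoted by $\alpha$. The positive constants $C,c$ depend only on $d$ and may change from line to line, while $C_\eta$ may also depend on $\eta$. Throughout, $\delta\in(0,\frac12]$.

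## II. Signal Model and Prior Art

### A. Signal Model

Consider sensors at positions $a\in\mathcal I=\prod_{i=1}^d\{0,\dots,N_i\}$, with $N_i\ge1$, that receive

$$y_a(t)=\sum_{l=1}^K s_l(t)\chi(a^Tf^l)+n_a(t),\qquad t=1,\dots,L.$$

The frequencies form a set $F=\{f^1,\dots,f^K\}\subset\mathbb T^d$. The sources are uncorrelated, with powers $r_l>0$. The noise is uncorrelated with the sources and across sensors. For $a\ne b$, we then have $\mathbb E\{y_ay_b^*\}=z_{a-b}$, where

$$z_k=\sum_l r_l\chi(k^Tf^l),\qquad |k_i|\le N_i .$$

This is the RR vector of [1]. It has $n=\prod_i(2N_i+1)$ real degrees of freedom.

Let $V$ be the $n$-dimensional space of real trigonometric polynomials of degree at most $N_i$ in $f_i$. Let $\mathcal B$ be its basis of cosines and sines, including $1$. We identify $z$ with the functional $\sum_l r_l\delta_{f^l}$ on $V$, where $\delta_f(\varphi)=\varphi(f)$. Thus $z(1)$ is the total power.

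A set of linear measurements reveals the restriction $z|_U$ to a subspace $U\subset V$. We study the programs

$$\min_{\hat z\in\mathcal K}\ \hat z(1)\quad\text{s.t.}\quad \hat z|_U=z|_U. \tag{1}$$

ANM is the case in which $\mathcal K$ is the moment cone, generated by all $\delta_f$.

*Definition 1:* A *relaxation* is a cone

$$\mathcal K=\{\pi(y):\ y\in Y,\ A_i(y)\succeq0,\ i=1,\dots,s\}$$

that contains every $\delta_f$. Here $Y$ is a finite-dimensional real vector space, $\pi$ and the $A_i$ are linear, and $A_i(y)$ is Hermitian of order $b_i$. Its *cubic size* is $\sum_i b_i^3$.

The cubic size is the order of the cost of one standard eigendecomposition of every block. A real $2\times2$ block is a three-dimensional second-order cone constraint.

Distances are measured in Rayleigh lengths:

$$\operatorname{dist}(f,f')=\max_i N_i|f_i-f_i'|_{\mathbb T}.$$

The set $F$ is *$\eta$-separated* if its points are at distance at least $\eta$ from each other.

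*Definition 2:* For $\eta\in(0,1]$, an *$\eta$-certificate* for $F$ is a polynomial $p\in V$ that vanishes on $F$ and satisfies

$$\eta\min\{1,\operatorname{dist}(f,F)^2\}\le p(f)\le1\qquad\text{for all } f\in\mathbb T^d .$$

### B. Prior Art

*1) Toeplitz and Decoupled SDPs:* For $d=2$ and $N_1=N_2=N$, the programs of [4], [5], [7] and RR-D-ANM [1] have cubic size $\Theta(N^6)$. The relaxed program RR-D-ANM-R [1] has cubic size $\Theta(N^3)$. Its sampling theorem [1, Th. 1] asks for separation along both axes and for independent measurement rows. The certificate argument given for it concerns the atomic norm, of which the decoupled SDP is a relaxation. We do not use that theorem.

*2) Small Blocks:* The obstructions cited above are due to Fawzi [10], Averkov [11] and Saunderson [12]. The closest positive result is that of Scheiderer [13]: a compact convex semialgebraic set with Nash-smooth boundary of strictly positive curvature is second-order cone representable. His proof writes a supporting function as a combination of squared coordinate differences with locally positive coefficients, and we use the same idea. His theorem does not apply to moment cones, whose faces contain many atoms, and it states no size bound. SOCP hierarchies with polynomial multipliers appear in [14].

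*3) Sparse Arrays:* Qiao and Pal [15] use $O(\sqrt K)$ sensors that cover the first $O(K)$ lags, and their robustness bound assumes a separation of order $1/K$. Lawrence *et al.* [16] use $\tilde O(\sqrt K)$ sensors on random rulers, with guarantees for on-grid frequencies. Theorem 2 treats off-grid sources at a separation of order $1/N$.

## III. Fully Decoupled Atomic Norm Minimization

The construction divides the torus into small cells and assigns local moments to each cell. Truncated Taylor expansions link these moments to $\hat z$. The truncation errors are kept as variables, and are constrained so that they vanish when the mass concentrates at a point. This is what makes the program exact. To keep it small, many cells share the same error variables.

### A. Charts, Cells and Regions

Fix $\eta\in(0,1]$. Set $\rho=c_1\eta$ and $h=1/\lceil 1/(c_2\eta^3)\rceil$. The small constants $c_1,c_2$ depend only on $d$ and are chosen in Appendix A. They ensure in particular that $\rho\le\eta/12$ and $h\le\min\{\rho,1/(8d)\}$. Put

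$$\nu=\lceil\log_2(6^dn^3/h)\rceil,\qquad \varepsilon=6^d2^{-\nu}\le h/n^3 .$$

The torus is the disjoint union of the $2^d$ *charts* $o+[-\frac14,\frac14)^d$, $o\in\{0,\frac12\}^d$. Each chart has the coordinates

$$x_i=N_i\tan\pi(f_i-o_i),$$

which map $o+(-\frac12,\frac12)^d$ onto $\mathbb R^d$. We regard elements of $V$ as functions of $x$ when a chart is fixed.

Divide each chart into half-open boxes with sides $h/(4N_i)$, called *cells*. There are at most $(2/h)^dn$ cells. For a cell $Q$, let $x_Q$ be the coordinates of its center, and put $u=(x-x_Q)/h$. Since $dx_i/df_i\le2\pi N_i$ on the chart, $\|u\|_\infty\le1$ on $Q$. Let $T_Q\varphi$ be the Taylor polynomial of $\varphi$ at $x_Q$, of total degree $\nu$ in $x$.

A *region* is a union of cells in one chart. A *tiling* is a partition of the torus into regions. The program depends on a family $\mathcal R$ of regions that contains at least one tiling.

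### B. Second-Order Cone Formulation

Fix an $h$-net $\mathcal N$ of the unit sphere in $\mathbb R^d$, with $|\mathcal N|\le(3/h)^d$. For a linear functional $\lambda$ on polynomials of degree at most two in $x$, write $\lambda\succcurlyeq0$ if

$$\begin{bmatrix}\lambda(1)&\lambda(v^Tx)\\ \lambda(v^Tx)&\lambda((v^Tx)^2)\end{bmatrix}\succeq0\qquad\text{for all } v\in\mathcal N. \tag{2}$$

The variables are $\hat z$ and two kinds of linear functionals:

- for each cell $Q$, a functional $\lambda_Q$ on polynomials in $x$ of degree at most $\nu+4$;
- for each $R\in\mathcal R$, a functional $\lambda_R$ on the span of the products $\varphi g$, with $\varphi\in V$ and $\deg g\le2$.

For $e\in\mathcal B$ and $\deg g\le2$, define the truncation error

$$E_{R,e}(g)=\lambda_R(eg)-\sum_{Q\subset R}\lambda_Q\big((T_Qe)g\big).$$

The cone $\mathcal K(\eta,\mathcal R)$ consists of all $\hat z$ for which these functionals can be chosen to satisfy

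$$\lambda_Q\big((1\pm u^\alpha)\,\cdot\,\big)\succcurlyeq0\qquad\text{for all } Q \text{ and } 1\le|\alpha|\le\nu+2, \tag{3a}$$

$$\varepsilon\sum_{Q\subset R}\lambda_Q\pm E_{R,e}\succcurlyeq0\qquad\text{for all } R\in\mathcal R,\ e\in\mathcal B, \tag{3b}$$

$$E_{R,1}=0\qquad\text{for all } R\in\mathcal R, \tag{3c}$$

$$\hat z=\sum_{R\in\mathcal T}\lambda_R|_V\qquad\text{for all tilings }\mathcal T\subset\mathcal R. \tag{3d}$$

FD-ANM is (1) with this cone. In (3d), it suffices to keep at most $|\mathcal R|$ tilings whose indicator vectors span those of the others. The numbers of variables and of $2\times2$ blocks are both at most

$$C_\eta\,n\,(|\mathcal R|+\log^dn). \tag{4}$$

### C. Exactness and Size

A cell is *near* $f^l$ if its center is within distance $\rho$ of $f^l$. It is *far* if it is near no source. The family $\mathcal R$ *isolates* $F$ if it contains a tiling in which no region has cells near two different sources. The program does not need to know which tiling this is.

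**Theorem 1:** *The cone $\mathcal K=\mathcal K(\eta,\mathcal R)$ is a relaxation. Suppose that $F$ is $\eta$-separated and isolated by $\mathcal R$, and let $p$ be any $\eta$-certificate for $F$. Then every $\hat z\in\mathcal K$ has the following properties.*

1. *$\hat z(p)\ge0$.*
2. *If $\varphi\in V$ and its gradient vanish on $F$, then $|\hat z(\varphi)|\le C_\eta\|\varphi\|_\infty\,\hat z(p)$.*
3. *If $\hat z(p)=0$, then in every solution of (3) the far cells have $\lambda_Q(1)=0$, and the cells near $f^l$ have $\lambda_Q(x)=\lambda_Q(1)\,x(f^l)$. Moreover,*

$$\hat z=\sum_l\hat r_l\delta_{f^l},\qquad \hat r_l=\sum_{Q\text{ near }f^l}\lambda_Q(1)\ge0 .$$

*Proof:* See Appendix A. □

**Proposition 1:** *The following families isolate $\eta$-separated sets.*

1. *(Single cells) One family with $|\mathcal R|\le C_\eta n$ isolates all of them.*
2. *(Slabs) One family with $|\mathcal R|\le C_\eta N_1$ isolates all those with $N_1|f_1^l-f_1^{l'}|_{\mathbb T}\ge\eta$ for $l\ne l'$.*
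3. *(Hashing) A random family with $|\mathcal R|\le C_\eta K\log^2(K/\delta)$ isolates each fixed one of at most $K$ points with probability at least $1-\delta$.*

*Proof:* See Appendix B. □

### D. Harmonic Retrieval

**Corollary 1:** *Let $F$ be $\eta$-separated and isolated by $\mathcal R$. Suppose that it has an $\eta$-certificate $p=\kappa-q$ with $\kappa\ge0$ and $q\in U$, and that the functionals $\delta_{f^l}|_U$ are linearly independent. Then $z$ is the unique solution of FD-ANM. For every optimal choice of the variables, the points with coordinates*

$$\hat f_i=o_i+\frac1\pi\arctan\frac{\lambda_Q(x_i)}{N_i\lambda_Q(1)},\qquad \lambda_Q(1)>0, \tag{5}$$

*form exactly the set $F$. The masses $\lambda_Q(1)$ of the cells that return $f^l$ sum to $r_l$.*

*Proof:* The point $z$ is feasible. If $\hat z$ is feasible and $\hat z(1)\le z(1)$, then $\hat z(p)\le z(p)=0$. Parts 1 and 3 of Theorem 1 apply, and linear independence gives $\hat r_l=r_l$. □

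A single snapshot with complex amplitudes reduces to the same setting. Suppose that linear measurements of the samples $\sum_ls_l\chi(k^Tf^l)$, $|k_i|\le N_i$, are given, with all $s_l\ne0$. Call a complex polynomial $q$ *measured* if $\sum_ls_lq(f^l)$ is a linear combination of these measurements.

Treat the phase as an extra frequency $f_0$ with $N_0=1$. Write $s_l=|s_l|\chi(f_0^l)$, and set

$$z=\sum_l|s_l|\delta_{(f_0^l,f^l)},\qquad U=\{\operatorname{Re}(\chi(f_0)q(f)):q\text{ measured}\}.$$

**Corollary 2:** *Let $F$ be $\eta$-separated, and let the measurement vectors of its $K$ sinusoids be linearly independent. Suppose that a measured $q$ satisfies $q(f^l)=s_l^*/|s_l|$ for all $l$, and*

$$|q(f)|\le1-\eta\min\{1,\operatorname{dist}(f,F)^2\}\qquad\text{for all } f. \tag{6}$$

*Then FD-ANM in dimension $d+1$, with parameter $c\eta$ and any family that isolates the points $(f_0^l,f^l)$, recovers all frequencies and amplitudes exactly.*

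*Proof:* Put $p=\frac12(1-\operatorname{Re}(\chi(f_0)q(f)))$, which vanishes at the points $(f_0^l,f^l)$. Let $f^l$ be nearest to $f$, at distance $t$. By (6), $2p\ge\eta\min\{1,t^2\}$. Since $|q|\le1$, Bernstein's derivative inequality gives

$$2\sqrt p\ge|1-\chi(f_0)q(f)|\ge4|f_0-f_0^l|_{\mathbb T}-2\pi dt .$$

For $t\le1$, both $t$ and $|f_0-f_0^l|_{\mathbb T}$ are therefore at most $C\sqrt{p/\eta}$. For $t>1$, we have $p\ge\eta/2$. Hence $p$ is a $c\eta$-certificate, and Corollary 1 applies. □

*Remark 1:* Condition (6) is the usual quantitative form of the ANM certificate; see, e.g., [17]. A recovery theorem proved by constructing such a certificate carries over to FD-ANM with the same separation and the same number of measurements. ■

### E. Random Sparse Arrays

Let $\Omega\subset\mathcal I$ be the set of sensors in use. Suppose that estimates $\zeta_k$ with $|\zeta_k-z_k|\le\beta$ are available at the nonzero lags $k\in\Omega-\Omega$. Writing $\hat z_k$ for the lags of $\hat z$, we solve

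$$\min_{\hat z\in\mathcal K(\eta,\mathcal R)}\hat z(1)\quad\text{s.t.}\quad|\hat z_k-\zeta_k|\le\beta,\quad k\in(\Omega-\Omega)\setminus\{0\}. \tag{7}$$

This adds at most $n$ blocks of order two. The diagonal of the covariance is not used, so the noise powers may be unequal.

**Theorem 2:** *There are constants $\Delta,\eta,C$, depending only on $d$, with the following property. Let $N_1=\dots=N_d=N\ge2$, and fix a $\Delta$-separated set $F$ of at most $K$ frequencies. Form $\Omega$ from*

$$M'\ge C\sqrt K\,\log(2K)\,\log(n/\delta)$$

*independent uniform draws from $\mathcal I$. With probability at least $1-\delta$, the following holds for all positive powers, all $\beta\ge0$ and every family $\mathcal R$ that isolates $F$. Every feasible point of (7) with $\hat z(1)\le z(1)$, and hence every minimizer, satisfies*

$$\max_k|\hat z_k-z_k|\le C\sqrt K\,\beta, \tag{8}$$

*where the maximum runs over all lags. If $\beta=0$, then (5) returns $F$ exactly.*

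*Proof:* See Appendix C. □

*Remark 2:* The covariance of $M'$ sensors contains $M'^2$ real numbers, so $M'\ge\sqrt K$ is needed even to identify the powers. Suppose that the snapshots are independent and circular Gaussian, with variance at most $P$ at each sensor. For $L\ge\log(M'/\delta)$, Bernstein's tail bound shows that the sample covariance meets the tolerance $\beta=CP\sqrt{\log(M'/\delta)/L}$ with probability at least $1-\delta$. ■

## IV. Discussions

### A. A Lower Bound for All Relaxations

Say that a relaxation $\mathcal K$ *stably recovers $z$ from $m$ measurements* if there are a subspace $U\subset V$ with $\dim U\le m$ and a finite constant $\Lambda$ such that

$$\|\hat z-z\|\le\Lambda\,\|(\hat z-z)|_U\|\qquad\text{for all }\hat z\in\mathcal K\text{ with }\hat z(1)\le z(1). \tag{9}$$

The choice of norms is immaterial, and both $U$ and $\Lambda$ may depend on $z$. Taking $\zeta_k=z_k$ in Theorem 2 shows that FD-ANM has this property with $m\le M'^2$.

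**Theorem 3:** *Let $\mathcal K$ be a relaxation with block orders $b_1,\dots,b_s$. Suppose that, for every $(f^1,\dots,f^K)$ in a subset of $(\mathbb T^d)^K$ of positive Lebesgue measure, $\mathcal K$ stably recovers some $\sum_lr_l\delta_{f^l}$ with all $r_l>0$ from $m$ measurements. Then*

$$\sum_ib_i^3\ge\tfrac{27}4K(n-m-1).$$

*If all $b_i\le2$, then at least $K(n-m-1)$ blocks have order exactly two.*

*Proof:* See Appendix D. □

In particular, no linear program has this property when $m<n-1$. Blocks of order two are the smallest possible.

### B. Computational Complexity

Table I compares the programs in 2D. For $m\le n/2$, the hashed program attains the bound of Theorem 3 up to logarithmic factors, so larger blocks cannot save more than those factors. The slab program has the same order of cubic size as RR-D-ANM-R. When $K$ is proportional to $N$, it attains the bound up to a constant.

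**TABLE I.** Size for $d=2$, $N_1=N_2=N$ and fixed $\eta$

| Program | Largest block | Cubic size |
|---|---|---|
| Two-level Toeplitz SDP, RR-D-ANM | $\Theta(N^2)$ | $\Theta(N^6)$ |
| RR-D-ANM-R | $\Theta(N)$ | $\Theta(N^3)$ |
| FD-ANM, single cells | $2$ | $O(N^4)$ |
| FD-ANM, slabs | $2$ | $O(N^3)$ |
| FD-ANM, hashing | $2$ | $O(N^2(K\log^2(K/\delta)+\log^2N))$ |
| Lower bound of Theorem 3, $m\le n/2$ | any | $\Omega(KN^2)$ |

The dense sums in (3b) are also structured. By the chain rule, the coefficients of $T_Qe$ are combinations of $f$-derivatives of $e$ at the cell centers, which form a uniform grid. These sums can therefore be evaluated with $O(\log^dn)$ fast Fourier transforms per region.

These statements concern program size. We do not bound the number of solver iterations, the constants $C_\eta$ are large, and no numerical comparison is claimed. Theorem 3 does not cover approximate recovery, or methods that output frequencies without relaxing the moment cone.

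## V. Conclusion

For separated sources with a quadratic dual certificate, exact gridless recovery needs no PSD block of order larger than two. A single SOCP inherits the certificates of ANM in any fixed dimension. It recovers $K$ sufficiently separated uncorrelated sources, with high probability, from $\sqrt K\,\mathrm{polylog}(n)$ random sensors. Among relaxations that stably recover all lags from at most $n/2$ measurements, its cubic size of $Kn\,\mathrm{polylog}(n)$ is optimal up to logarithmic factors.

## Appendix A: Proof of Theorem 1

### A. Two Preliminary Lemmas

**Lemma 1:** *Fix a chart, and let $\varphi\in V$ with $\|\varphi\|_\infty\le1$. Then*

$$|\partial^\alpha\varphi(x)|/\alpha!\le3^d2^{|\alpha|}\qquad\text{for all } x\in\mathbb R^d. \tag{10}$$

*For every $\xi\in\mathbb R^d$, there is a symmetric matrix $H$, with entries in $V$ bounded by $C$, such that $H(\xi)=\frac12\nabla^2\varphi(\xi)$ and*

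$$\varphi(x)=\varphi(\xi)+\nabla\varphi(\xi)^T(x-\xi)+(x-\xi)^TH(x)(x-\xi). \tag{11}$$

*Proof:* We have $w_i:=\chi(f_i-o_i)=(N_i+jx_i)/(N_i-jx_i)$. For complex $x_i$ with $|\operatorname{Im}x_i|\le\frac12$,

$$\max\{|w_i|,|w_i|^{-1}\}^{N_i}\le\Big(\frac{N_i+1/2}{N_i-1/2}\Big)^{N_i}\le3 .$$

The maximum principle, applied in each $w_i$, gives $|\varphi|\le3^d$ on this tube. Cauchy's estimates yield (10).

The formula for $w_i$ and a dimension count show that $V$ consists of the functions

$$P(x)\Big/\prod_i(N_i^2+x_i^2)^{N_i},\qquad P\text{ real},\ \deg_{x_i}P\le2N_i .$$

Freezing a variable preserves $V$. Hence so does the divided difference

$$\partial_i^\xi\varphi(x)=\frac{\varphi(\xi_1,\dots,\xi_{i-1},x_i,\dots,x_d)-\varphi(\xi_1,\dots,\xi_i,x_{i+1},\dots,x_d)}{x_i-\xi_i},$$

because the numerator polynomial is divisible by $x_i-\xi_i$. By (10) and the mean value theorem, $\|\partial^\xi_i\varphi\|_\infty\le2\cdot3^d$. Also, $\partial_i^\xi\varphi(\xi)=\partial_i\varphi(\xi)$ and

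$$\varphi=\varphi(\xi)+\sum_i(x_i-\xi_i)\partial_i^\xi\varphi .$$

Apply this identity again to each $\partial_i^\xi\varphi$ and symmetrize to obtain (11). Comparing second-order terms at $\xi$ identifies $H(\xi)$. □

Since $h\le\frac18$, it follows from (10) that on a cell $Q$,

$$|e-T_Qe|\le3^d\sum_{|\alpha|>\nu}(2h)^{|\alpha|}\le3^d2^{-\nu}\sum_\alpha(4h)^{|\alpha|}\le\varepsilon\qquad(e\in\mathcal B).$$

Given $f$, let $\lambda_Q$ and $\lambda_R$ be evaluation at $f$ when the cell or region contains $f$, and zero otherwise. Each functional in (3a) and (3b) is then a nonnegative multiple of an evaluation, and (3c) and (3d) hold with $\hat z=\delta_f$. Thus $\mathcal K$ is a relaxation.

**Lemma 2:** *Fix $\xi\in\mathbb R^d$, and put $S(\lambda)=\lambda((x-\xi)(x-\xi)^T)$. If $\lambda\succcurlyeq0$, then*

$$\|S(\lambda)\|\le2\operatorname{Tr}S(\lambda),\qquad S(\lambda)\succeq-4h\operatorname{Tr}S(\lambda)\,I .$$

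*If $\lambda\pm\lambda'\succcurlyeq0$, then $\lambda\succcurlyeq0$, $|\lambda'(1)|\le\lambda(1)$, and $\|S(\lambda')\|\le4\operatorname{Tr}S(\lambda)$.*

*Proof:* Write $S=S(\lambda)$. By (2), $v^TSv\ge0$ for $v\in\mathcal N$. Replacing a unit vector by its nearest point in $\mathcal N$ changes the quadratic form by at most $2h\|S\|$. Hence $S\succeq-2h\|S\|I$, and $\|S\|$ is the largest eigenvalue of $S$. It follows that

$$\operatorname{Tr}S\ge(1-2h(d-1))\|S\|\ge\tfrac12\|S\|,$$

which proves the first two claims.

If $\lambda\pm\lambda'\succcurlyeq0$, averaging gives $\lambda\succcurlyeq0$, and the upper left entries in (2) give $|\lambda'(1)|\le\lambda(1)$. On $\mathcal N$ we have $|v^TS(\lambda')v|\le v^TSv$. Thus $\|S(\lambda')\|\le\|S\|+2h\|S(\lambda')\|$, which proves the last claim. □

### B. A Taylor Formula for Feasible Points

Fix a solution of (3), and put $m_Q=\lambda_Q(1)$. By (3a) and Lemma 2,

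$$\lambda_Q\succcurlyeq0,\qquad|\lambda_Q(u^\alpha)|\le m_Q\quad(|\alpha|\le\nu+2). \tag{12}$$

A near cell $Q$ is near exactly one source $f^l$, because $2\rho<\eta$. In the chart of $Q$, this source has $|f^l_i-o_i|\le\frac13$, and in that range $dx_i/df_i\le4\pi N_i$. Its coordinates $\xi_Q=x(f^l)$ therefore satisfy $\|\xi_Q\|_\infty\le n$ and $\|x_Q-\xi_Q\|_\infty\le4\pi\rho$.

For a near cell, put $\sigma_Q=\lambda_Q(\|x-\xi_Q\|_2^2)\ge0$, and let $P_Q\varphi$ be the second-order Taylor polynomial of $\varphi$ at $\xi_Q$.

**Lemma 3:** *If $\mathcal R$ isolates $F$, then for every $\varphi\in V$ with $\|\varphi\|_\infty\le1$,*

$$\Big|\hat z(\varphi)-\sum_{\rm far}\varphi(x_Q)m_Q-\sum_{\rm near}\lambda_Q(P_Q\varphi)\Big|\le Ch\sum_{\rm far}m_Q+C\rho\sum_{\rm near}\sigma_Q .$$

*Proof:* By (3d), it suffices to prove the estimate for $\lambda_R(\varphi)$ and the cells of $R$, for each region $R$ of an isolating tiling. Let $\xi$ be the common value of $\xi_Q$ over the near cells of $R$, or $\xi=0$ if there are none.

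Apply (11), and denote its affine part by $\ell$. Expand $H=\sum_{e\in\mathcal B}H_ee$, where $\|H_e\|\le C$. Define

$$\psi_Q=\ell+(x-\xi)^T(T_QH)(x-\xi).$$

*Truncation errors.* By (3c) and the definition of $E_{R,e}$,

$$\lambda_R(\varphi)-\sum_{Q\subset R}\lambda_Q(\psi_Q)=\sum_{e\in\mathcal B}\operatorname{Tr}\big(H_eS(E_{R,e})\big).$$

By (3b) and Lemma 2, the modulus of the right side is at most

$$Cn\varepsilon\sum_{Q\subset R}\lambda_Q(\|x-\xi\|_2^2).$$

For a near cell, the summand is $\sigma_Q$. For a far cell, $\|x-\xi\|_2^2$ is a quadratic in $u$ with coefficients at most $Cn^2$ in modulus, so the summand is at most $Cn^2m_Q$ by (12). Since $n^3\varepsilon\le h\le\rho$, this error is within the claimed bound.

*Far cells.* Expand $\psi_Q$ in powers of $u$. The difference $\varphi-\psi_Q$ vanishes to order $\nu+1$ at $x_Q$. Hence the coefficients of degree at most $\nu$ are the Taylor coefficients of $\varphi$. The constant term is $\varphi(x_Q)$, and by (10) those of degrees $1,\dots,\nu$ have absolute sum at most $Ch$.

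The coefficients of degrees $\nu+1$ and $\nu+2$ come from terms of $T_QH$ of degree at least $\nu-1$. By (10), applied to the entries of $H$, their absolute sum is at most $Cn^22^{-\nu}\le Ch$. Now (12) gives

$$|\lambda_Q(\psi_Q)-\varphi(x_Q)m_Q|\le Chm_Q .$$

*Near cells.* Write $T_QH=H(x_Q)+\sum_{1\le|\alpha|\le\nu}H_\alpha u^\alpha$. Then

$$\psi_Q-P_Q\varphi=(x-\xi)^T\Big(H(x_Q)-H(\xi)+\sum_\alpha H_\alpha u^\alpha\Big)(x-\xi).$$

By (10), $\|H(x_Q)-H(\xi)\|\le C\rho$ and $\sum_\alpha\|H_\alpha\|\le Ch$. Apply Lemma 2 with $\lambda=\lambda_Q$ and $\lambda'=\lambda_Q(u^\alpha\,\cdot)$. This gives $|\lambda_Q(\psi_Q-P_Q\varphi)|\le C\rho\sigma_Q$ and completes the proof. □

### C. Completion of the Proof

For a far cell, $p(x_Q)\ge\eta\rho^2$. For a near cell, $p$ and its gradient vanish at $\xi_Q$. In a small neighborhood of that point,

$$\operatorname{dist}(f,F)\ge\|x-\xi_Q\|_2/(5\pi\sqrt d).$$

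Hence the matrix $W=\frac12\nabla^2p(\xi_Q)$ satisfies $W\succeq\gamma I$ with $\gamma=\eta/(250d)$. Also $\operatorname{Tr}W\le C$ by (10). With $S$ centered at $\xi_Q$, Lemma 2 gives

$$\lambda_Q(P_Qp)=\gamma\sigma_Q+\operatorname{Tr}\big((W-\gamma I)S(\lambda_Q)\big)\ge(\gamma-Ch)\sigma_Q .$$

Lemma 3 now yields

$$\hat z(p)\ge(\eta\rho^2-Ch)\sum_{\rm far}m_Q+(\gamma-C\rho)\sum_{\rm near}\sigma_Q .$$

The constant $C$ does not depend on $h$ or $\rho$. Choose $c_1$ so small that $C\rho\le\gamma/2$, and then $c_2$ so small that $Ch\le\eta\rho^2/2$. We obtain

$$\hat z(p)\ge c\eta^3D,\qquad D:=\sum_{\rm far}m_Q+\sum_{\rm near}\sigma_Q\ge0, \tag{13}$$

which proves part 1.

If $\varphi$ and its gradient vanish on $F$, then $|\lambda_Q(P_Q\varphi)|\le C\|\varphi\|_\infty\sigma_Q$ by (10) and Lemma 2. Lemma 3 gives $|\hat z(\varphi)|\le C\|\varphi\|_\infty D$, and (13) proves part 2.

If $\hat z(p)=0$, then $D=0$. Every far cell has $m_Q=0$, and every near cell has $S(\lambda_Q)=0$ by Lemma 2. After a congruence that replaces $x$ by $x-\xi_Q$, each block (2) of a near cell has a zero diagonal entry. Hence $\lambda_Q(v^T(x-\xi_Q))=0$ for all $v\in\mathcal N$. Since $\mathcal N$ spans $\mathbb R^d$, we have $\lambda_Q(x)=m_Q\xi_Q$. Thus $\lambda_Q(P_Q\varphi)=m_Q\varphi(f^l)$ for every $\varphi\in V$ and every cell near $f^l$. The right side of Lemma 3 is zero, which proves part 3. □

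## Appendix B: Proof of Proposition 1

For part 1, let every cell be a region.

For part 2, group the cells of each chart by the first coordinate of their centers. If one region had cells near two sources, their first coordinates would be within $2\rho/N_1<\eta/N_1$ of each other.

For part 3, we use the two-level hashing of Fredman, Komlós and Szemerédi [18]. There are at most $K'=K\lceil8\rho/h+1\rceil^d$ near cells. Put

$$w=\lceil\log_2(2K'/\delta)\rceil,\qquad \ell=\min\{6w,K'\}.$$

Assign each cell independently and uniformly to one of $\lceil K'/w\rceil$ buckets. Independently, draw $w$ uniform random colorings of the cells with $\ell^2$ colors. For each chart, bucket, coloring and color, the corresponding cells form a region. Considering $w\le K'$ and $w>K'$ separately gives

$$|\mathcal R|\le2^d\lceil K'/w\rceil w\ell^2\le CK'w^2 .$$

A bucket receives at most $w$ near cells on average. By Chernoff's bound, it receives more than $\ell$ with probability at most $2^{-6w}$. If it receives at most $\ell$, each coloring is injective on them with probability at least $\frac12$.

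Hence, except with probability $K'(2^{-6w}+2^{-w})\le\delta$, every bucket has a coloring that is injective on its near cells. Choosing one such coloring for each bucket gives an isolating tiling. □

## Appendix C: Proof of Theorem 2

We combine the kernel of [2] with the golfing scheme of Gross [19], which was used off the grid in [20]. The additional step is a concentration bound for the dependent lags of a random array.

We may assume $K=|F|$, so that $K\le n$. Let $U$ consist of the polynomials in $V$ with spectrum in $(\Omega-\Omega)\setminus\{0\}$. Let $\|q\|_{\mathsf F}$ be the sum of the moduli of the Fourier coefficients of $q$, and put $\mathsf D=N^{-1}\nabla_f$. Until $\Delta\ge2$ is fixed, the constants do not depend on it.

### A. Deterministic Interpolation

Let $N'=\lfloor N/2\rfloor+1$. Let $(w_a)_{a\in\mathcal I}$ be the distribution of the sum of two independent uniform points of $\{0,\dots,N'-1\}^d$. Then $W(a):=|\mathcal I|w_a\le2^d$. Put

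$$\Phi(f)=\sum_aw_a\chi(a^Tf),\qquad G(f)=|\Phi(f)|^2=\prod_i\Big(\frac{\sin\pi N'f_i}{N'\sin\pi f_i}\Big)^4 .$$

We have $G(0)=1$, $\mathsf DG(0)=0$ and $\mathsf D^2G(0)=-\gamma_NI$, where $\gamma_N=4\pi^2(N'^2-1)/(3N^2)\in[c,C]$. Also,

$$G(f)\le1-c\min\{1,\operatorname{dist}(f,0)^2\}. \tag{14}$$

Summation by parts in each Dirichlet factor bounds $\Phi$, $G$ and their $\mathsf D$-derivatives of order at most three by $C\omega(f)$, where

$$\omega(f)=\prod_i(1+N|f_i|_{\mathbb T})^{-2}.$$

A cube of side $1/N$ contains at most one source. Summing over such cubes gives, for all $f$,

$$\sum_l\omega(f-f^l)\le C,\qquad\sum_{l:\ \operatorname{dist}(f,f^l)\ge\Delta/2}\omega(f-f^l)\le C/\Delta. \tag{15}$$

Define $J\varphi=(\varphi(f^l),\mathsf D\varphi(f^l))_l\in\mathbb R^{K(d+1)}$. Bernstein's derivative inequality gives $\|J\varphi\|_\infty\le2\pi\|\varphi\|_\infty$. For $g=(g_l,g_l')_l\in\mathbb R^{K(d+1)}$, put

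$$Ag(f)=\sum_l\Big(g_lG(f-f^l)-\gamma_N^{-1}g_l'^T\mathsf DG(f-f^l)\Big).$$

By (15),

$$\|Ag\|_\infty\le C\|g\|_\infty,\qquad\|JAg-g\|_\infty\le(C/\Delta)\|g\|_\infty. \tag{16}$$

Furthermore, $Ag(f)=\sum_{a,b}w_aw_b\,\hat g(a-b)\chi((a-b)^Tf)$, where

$$\hat g(k)=\sum_l\Big(g_l-\frac{j2\pi}{\gamma_NN}g_l'^Tk\Big)\chi(-k^Tf^l).$$

### B. One Batch of Sensors

Draw $a_1,\dots,a_M,b_1,\dots,b_M$ independently and uniformly from $\mathcal I$. Put

$$\Psi_f(a,b)=W(a)W(b)\operatorname{Re}\big[\hat g(a-b)\chi((a-b)^Tf)\big],\qquad\tilde Ag(f)=\frac1{M^2}\sum_{i,i'}\Psi_f(a_i,b_{i'}).$$

The map $\tilde A$ is linear, and $\mathbb E\tilde Ag=Ag$. If these sensors belong to $\Omega$, then $\tilde Ag\in\mathbb R1+U$.

**Lemma 4:** *Fix $g$, and let $t\ge1$ and $M\ge C\Delta^2\sqrt K\,t$. With probability at least $1-Cn^2e^{-t}$,*

$$\|\tilde Ag-Ag\|_\infty\le\|g\|_\infty/\Delta,\qquad\|\tilde Ag\|_{\mathsf F}\le C\sqrt K\|g\|_\infty .$$

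*Proof:* Assume $\|g\|_\infty=1$. For all $a$, $b$ and $f$, we claim that

$$|\hat g(a-b)|\le CK,\qquad\mathbb E_b|\hat g(a-b)|^2\le CK,\qquad|\mathbb E_b\Psi_f(a,b)|\le C, \tag{17}$$

and that the same bounds hold with $a$ and $b$ exchanged.

The first bound is immediate. For the second, majorize the indicator of $\{-N,\dots,N\}^d$ by a constant times a product of triangular weights of half-width $2N$. The Fourier transform of these weights is bounded by $CN^d\omega$. The Schur test and (15) give

$$\sum_{\|k\|_\infty\le N}\Big|\sum_l\theta_l\chi(-k^Tf^l)\Big|^2\le CN^d\sum_l|\theta_l|^2\qquad\text{for all }\theta\in\mathbb C^K.$$

Apply this to the $d+1$ sums that make up $\hat g$. For the third bound, summing over $b$ first gives at most $C\sum_l(|\Phi|+\|\mathsf D\Phi\|_2)(f-f^l)$, which is bounded by (15).

Fix $f$, and put $\phi(a)=M^{-1}\sum_{i'}\Psi_f(a,b_{i'})$ and $X=1+Kt/M$. Except with probability $Cne^{-t}$ over the $b_{i'}$, three estimates hold:

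$$\max_a|\phi(a)|\le CX,\qquad\mathbb E_a\phi(a)^2\le CX,\qquad|\mathbb E_a\phi(a)-Ag(f)|\le C\sqrt{t/M}.$$

The first follows from (17), Bernstein's tail bound and a union bound over $a$. The third is Hoeffding's inequality for the bounded variables $\mathbb E_a\Psi_f(a,b_{i'})$.

For the second, $\phi$ is an average of $M$ independent vectors of norm at most $C\sqrt K$ in $L^2(\mathcal I)$, with the uniform probability measure. Their mean has norm at most $C$. The expected distance from $\phi$ to that mean is at most $C\sqrt{K/M}$. By the bounded differences inequality, the distance is at most $C\sqrt{Kt/M}$ except with probability $e^{-t}$.

Now condition on the $b_{i'}$, and apply Bernstein's tail bound to $\tilde Ag(f)=M^{-1}\sum_i\phi(a_i)$. Except with probability $2e^{-t}$,

$$|\tilde Ag(f)-\mathbb E_a\phi(a)|\le C\Big(\sqrt{Xt/M}+Xt/M\Big).$$

Here $Xt/M=t/M+Kt^2/M^2$. The assumption on $M$ therefore gives $|\tilde Ag(f)-Ag(f)|\le1/(2\Delta)$.

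Take a union bound over a grid of $Cn$ points $f$ with spacing at most $c/N$. By Bernstein's derivative inequality, the supremum of an element of $V$ is at most twice its maximum modulus on this grid. This proves the first assertion.

Finally, (17), Bernstein's tail bound and a union bound over $a$ give

$$\|\tilde Ag\|_{\mathsf F}\le C\max_a\frac1M\sum_{i'}|\hat g(a-b_{i'})|\le C\big(\sqrt K+\sqrt{Kt/M}+Kt/M\big)\le C\sqrt K,$$

except with probability $Cne^{-t}$. □

### C. Construction of the Certificate

Use $T=\lceil\log_4(2K(d+1))\rceil+1$ independent batches, with maps $\tilde A_1,\dots,\tilde A_T$. Take $t=C\log(n/\delta)$. Once $\Delta$ is fixed, the required $2MT$ draws are within the number assumed in the theorem. Define

$$g^{(0)}=g,\qquad g^{(i)}=(I-J\tilde A_i)g^{(i-1)},\qquad Bg=\sum_{i=1}^T\tilde A_ig^{(i-1)},\qquad Eg=g^{(T)}.$$

The maps $B$ and $E$ are linear, and $JB=I-E$.

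Let $g^\circ$ have all values $g_l=1$ and all gradients $g_l'=0$. Let $\mathcal G$ consist of $g^\circ$, the standard basis vectors, and the vectors $Je$ for $e\in\mathcal B$. Then $|\mathcal G|\le Cn$.

Since $g^{(i-1)}$ is independent of batch $i$, Lemma 4 applies at every step. With probability at least $1-\delta$, its conclusions hold for all steps and all $g\in\mathcal G$. By (16), each step then multiplies the norm by at most $\theta=C/\Delta$, and we take $\Delta$ large enough that $\theta\le\frac14$. Summing geometric series gives, for $g\in\mathcal G$,

$$\|Bg-Ag\|_\infty\le\frac C\Delta\|g\|_\infty,\quad\|Bg\|_{\mathsf F}\le C\sqrt K\|g\|_\infty,\quad\|Eg\|_\infty\le\frac{\theta\,\|g\|_\infty}{2K(d+1)} .$$

Expanding an arbitrary $g$ in the standard basis shows that $\|E\|_{\infty\to\infty}\le\frac12$. It also gives $\|Bg\|_\infty\le CK\|g\|_\infty$ and $\|Bg\|_{\mathsf F}\le CK^{3/2}\|g\|_\infty$. For $g\in\mathcal G$, the polynomial

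$$q_g=Bg+B(I-E)^{-1}Eg\ \in\ \mathbb R1+U$$

therefore satisfies

$$Jq_g=g,\qquad\|q_g-Ag\|_\infty\le\frac C\Delta\|g\|_\infty,\qquad\|q_g\|_{\mathsf F}\le C\sqrt K\|g\|_\infty. \tag{18}$$

Consider the points whose nearest source is $f^l$. On this set, the function $q_{g^\circ}-G(\cdot-f^l)$ and its first two $\mathsf D$-derivatives are bounded by $C/\Delta$. This follows from (15), (18) and Bernstein's derivative inequality. The function and its gradient vanish at $f^l$, and the set contains the unit ball around $f^l$. Hence its modulus on the set is at most $(C/\Delta)\min\{1,\operatorname{dist}(f,f^l)^2\}$.

Now fix $\Delta$ large enough. By (14),

$$c\min\{1,\operatorname{dist}(f,F)^2\}\le1-q_{g^\circ}(f)\le C .$$

Thus $p=(1-q_{g^\circ})/C$ is an $\eta$-certificate, with $\eta\in(0,1]$ depending only on $d$.

### D. Stability

Let $\hat z$ be as in the theorem, and put $\tilde z=\hat z-z$. For $q\in\mathbb R1+U$ with mean $\bar q$, feasibility gives

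$$|\tilde z(q)-\bar q\,\tilde z(1)|\le2\beta\|q\|_{\mathsf F}. \tag{19}$$

The balls of radius $\frac12$ around the sources are disjoint. At least half of the torus is therefore at distance $\frac14$ or more from $F$, so $\bar p\ge c$.

We have $\tilde z(p)=\hat z(p)\ge0$ by Theorem 1, and $\tilde z(1)\le0$ by assumption. Applying (19) to $p$ yields

$$\hat z(p)+|\tilde z(1)|\le C\sqrt K\beta. \tag{20}$$

For $e\in\mathcal B$, put $q=q_{Je}$. By (16) and (18), $\|q\|_\infty\le C$, and $e-q$ vanishes with its gradient on $F$. Part 2 of Theorem 1, (19) and (20) give

$$|\tilde z(e)|\le|\hat z(e-q)|+|\tilde z(q)|\le C\sqrt K\beta ,$$

which proves (8).

If $\beta=0$, then $\hat z(p)=0$, and part 3 of Theorem 1 applies. The polynomials $q_g$ of the basis vectors show that the $\delta_{f^l}$ are linearly independent. Hence $\hat r_l=r_l>0$, and (5) returns $F$. □

## Appendix D: Proof of Theorem 3

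The proof uses the factorization of lifts in [21]. The counting step is related to Averkov's rank lemma [11], which we apply at a generic configuration.

### A. Stability Requires Many Valid Inequalities

Let $z=\sum_lr_l\delta_{f^l}$ satisfy (9). Let $\mathcal C$ be the closure of the convex cone $\{t(\hat z-z):t\ge0,\ \hat z\in\mathcal K\}$. Its dual cone is

$$\mathcal P=\{p\in V:\ \hat z(p)\ge0\ \text{for all }\hat z\in\mathcal K,\ z(p)=0\}.$$

We claim that $\mathcal C$ contains no nonzero $g$ with $g|_U=0$ and $g(1)=0$. Suppose that such a $g$ is the limit of elements $g_i$ of the cone before closure. Since $0\in\mathcal K$, that cone contains $-z$. It therefore contains $g_i-|g_i(1)|z/z(1)$. These elements also converge to $g$, and they are nonpositive at $1$. By homogeneity, (9) applies to them. Passing to the limit gives $g=0$.

Hence $\mathcal C\cap(-\mathcal C)$ has dimension at most $m+1$. This space is the annihilator of $\mathcal P$, so

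$$\dim\operatorname{span}\mathcal P\ge n-m-1. \tag{21}$$

### B. Factorization

Replace $Y$ by the span of its feasible points. Compress each $A_i$ to the span of the ranges of its feasible values. This preserves $\mathcal K$ and does not increase any $b_i$. A sum of suitable feasible points now makes all blocks positive definite.

By conic duality, each $p\in\mathcal P$ has matrices $B_i\succeq0$ such that

$$\pi(y)(p)=\sum_i\operatorname{Tr}(A_i(y)B_i)\qquad\text{for all } y\in Y.$$

The tangent coordinates of one chart cover the torus up to a null set, and $\delta_f$ is a rational function of them. By semialgebraic choice [22], there is a semialgebraic map $f\mapsto y(f)$ into the feasible points with $\pi(y(f))=\delta_f$. Writing $A_i(f)=A_i(y(f))$, we obtain

$$p(f)=\sum_i\operatorname{Tr}(A_i(f)B_i). \tag{22}$$

Let $k_i$ be the rank of $\sum_lA_i(f^l)$. Since $p\ge0$, $z(p)=0$ and all $r_l>0$, the polynomial $p$ vanishes on $F$. Hence $B_iA_i(f^l)=0$ for all $i$ and $l$. Thus $B_i$ is supported on the kernel of $\sum_lA_i(f^l)$, and lies in a fixed real vector space of dimension $(b_i-k_i)^2$.

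### C. Counting at a Generic Configuration

For each $i$ and each $I\subset\{1,\dots,K\}$, the rank of $\sum_{l\in I}A_i(f^l)$ is a semialgebraic function of $(f^1,\dots,f^K)$ with finitely many values. It is therefore locally constant outside a null set. Choose a stably recovered configuration at which all these ranks are locally constant.

Call block $i$ *essential* for source $l$ if deleting $A_i(f^l)$ from the full sum lowers its rank. For each such $l$, the range of $A_i(f^l)$ contains a vector outside the sum of the other ranges. These vectors are linearly independent. Hence block $i$ is essential for at most $k_i$ sources.

Suppose that block $i$ is not essential for $l$. For $f$ close to $f^l$, local constancy gives

$$\operatorname{rank}\Big(A_i(f)+\sum_{l'\ne l}A_i(f^{l'})\Big)=k_i=\operatorname{rank}\sum_{l'\ne l}A_i(f^{l'}).$$

The range of $A_i(f)$ is then contained in that of the last sum, so $\operatorname{Tr}(A_i(f)B_i)=0$.

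Thus only the blocks essential for $l$ contribute to (22) in a neighborhood of $f^l$, and this neighborhood does not depend on $p$. A trigonometric polynomial is determined by its values on an open set. By (21),

$$n-m-1\le\sum_{i\text{ essential for }l}(b_i-k_i)^2 .$$

Summing over $l$ gives

$$K(n-m-1)\le\sum_ik_i(b_i-k_i)^2\le\frac4{27}\sum_ib_i^3 .$$

Finally, $k_i(b_i-k_i)^2$ is zero when $b_i\le1$ and at most one when $b_i=2$. This proves the second assertion. □
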